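# Toward Teacher Training without Early Stopping: When Temporal Ensembling Learns the True Label Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A distillation teacher should output the true label distribution of its own training inputs, yet an overparameterized teacher trained to convergence outputs their one-hot labels. SoTeacher (C. Dong, Liu and Shang, 2022) penalizes the distance to the uniform average of past predictions, with a weight that is ramped linearly for convenience. This penalty vanishes on a teacher that has settled on the labels, so we ask what such training converges to.

The answer depends on one integral. Let $\lambda(t)$ be the weight and $m(t)$ the memory length of the average. If $\int^\infty dt/(m(1+\lambda))$ diverges, as in standard temporal ensembling, an overparameterized teacher memorizes. If it converges, as for SoTeacher's ramp, the predictions of every smooth network converge. For kernel models and wide networks, the limit then approximates the true label distribution without early stopping or a norm penalty.

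We also determine the worst-case squared error under the ramp $t^a$ with $N$ samples. It has order $N^{-2a/(1+3a)}$ for $0<a<1$, and the minimax order $N^{-1/2}$ for $1\le a<2$, up to a logarithm at $a=1$. The linear ramp is therefore the slowest power ramp with the optimal exponent.

## 1 Introduction

In knowledge distillation, a student network is fitted to the soft predictions of a teacher (Hinton et al., 2015). These predictions help insofar as they approximate the true label distribution (Menon et al., 2021; Dao et al., 2021). Because the student usually reuses the teacher's training inputs, a teacher that memorizes has little to add to the labels. The usual remedy is to stop it early (Cho and Hariharan, 2019).

C. Dong, Liu and Shang (2022) propose instead to regularize the teacher. Their method, SoTeacher, includes a variant of temporal ensembling (Laine and Aila, 2017) that departs from the original in two ways. It averages past predictions uniformly rather than exponentially. Its weight also grows linearly throughout training rather than leveling off. They introduce the penalty to obtain robustness to augmentation, and the linear ramp to save on tuning. Their theory concerns minimizers whose regularity is assumed, and leaves the training process open.

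We show that these two details together decide whether the teacher memorizes. The effect cannot be seen from the minimizers of the loss, because a teacher that keeps predicting the labels pays no penalty. Our contributions are the following.

- We give an exact criterion on the schedule that separates memorization from learning the true label distribution. Neither of SoTeacher's two changes meets it alone.
- For the linear ramp, we bound the error at all checkpoints after a warm-up, including the limit. The bound is for the actual loss, which is nonconvex even in the logits, and covers networks of finite width.
- We find the exact error exponent of every subquadratic power ramp. It has a transition at the linear ramp.

## 2 Preliminaries

We consider classification with $K\ge2$ classes and fixed inputs $x_1,\dots,x_N$. The one-hot labels $y_i$ are drawn independently from the true label distributions $p_i^*$, and $\mathbb E$ averages over this draw. The teacher has logits $z_i(\theta)\in\mathbb R^K$ and predictions $f_i(\theta)=\mathrm{softmax}(z_i(\theta))$. For arrays indexed by $i$, write $\langle u,v\rangle=\frac1N\sum_i u_i\cdot v_i$, with norm $\|\cdot\|$.

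**Training with Temporal Ensembling.** Let $L(\theta)=-\langle y,\log f(\theta)\rangle$ and $f_t=f(\theta_t)$, and let $\bar f_t$ be an average of $(f_s)_{s\le t}$. We study the gradient flow
$$
\dot\theta_t=-\tau\,\nabla_\theta\Big[L(\theta)+\frac{\lambda(t)}2\|f(\theta)-\bar f_t\|^2\Big]_{\theta=\theta_t},\qquad\theta_0=0, \tag{1}
$$
where $\tau>0$ is the learning rate. No gradient passes through $\bar f_t$. We omit SoTeacher's Lipschitz penalty, and add augmentation in Section 4.

**Error of the Teacher.** Following C. Dong et al. (2022), we measure $\|f_t-p^*\|$ on the training inputs. If a student has per-class losses $u_i\in\mathbb R^K$, its distillation objective $\langle f_t,u\rangle$ is within $\|u\|\,\|f_t-p^*\|$ of the objective supervised by $p^*$. This holds for all students at once, despite the reuse of data.

**Research Questions.**

(i) *For which schedules does the teacher still approximate $p^*$ after arbitrarily long training?*

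(ii) *How fast must the weight grow for this approximation to be statistically optimal?*

Section 3 answers the first question and Section 4 the second.

## 3 Memorization or Learning of the True Label Distribution

### 3.1 Notations and Problem Setup

**Notation.** We write $|\cdot|$ for Euclidean, Hilbert and operator norms, and use the Frobenius norm for matrix parameters. $\mathrm{KL}(p\|q)$ is the average of the divergences $\mathrm{KL}(p_i\|q_i)$. A zero-sum vector satisfies $|v|^2\le\frac12|v|_1^2$, so Pinsker's inequality gives
$$
\|p-q\|^2\le\min\{2,\mathrm{KL}(p\|q)\}. \tag{2}
$$
Along the flow, set
$$
\rho_t=\|f_t-\bar f_t\|,\qquad R_t=\tfrac12\lambda(t)\rho_t^2,\qquad E_t=L(\theta_t)+R_t .
$$

**Schedule.** We describe an average by its memory length.

**Definition 3.1 (Schedule).** A schedule is a pair of continuous functions $\lambda,m$ on $[0,\infty)$, piecewise $C^1$ on $(0,\infty)$, such that:

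1. $\lambda(0)=0$ and $\lambda$ is nondecreasing;
2. $m(0)=0$, $m(t)>0$ for $t>0$, and $0\le\dot m\le1$;
3. for some $a<2$ and $t_*>0$, we have $m\dot\lambda\le a\lambda$ on $[t_*,\infty)$.

With $W(t)=\exp\int_1^t ds/m(s)$, the average is $\bar f_t=W(t)^{-1}\int_0^tf_s\,dW(s)$. It satisfies $\dot{\bar f}=(f-\bar f)/m$.

The uniform average has $m(t)=t$. The bias-corrected exponential average of Laine and Aila has $m(t)=(1-e^{-\alpha t})/\alpha$.

SoTeacher uses the *linear schedule* $\lambda(t)=m(t)=t$. A run with maximal weight $\lambda_{\rm CR}^{\max}$ ends at $t=2\lambda_{\rm CR}^{\max}$. For a constant step size, $\tau$ corresponds to the step size times the number of steps, divided by $2\lambda_{\rm CR}^{\max}$. By longer training we mean continuing the same ramp.

**Network Architecture.** The parameter lies in a Hilbert space. We always assume that the Jacobians $J_i(\theta)$ of $z_i$ are Lipschitz on bounded sets. The statistical bounds need more.

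**Definition 3.2 ($h$-linear network).** A network is $h$-linear if, for all $i$, we have $z_i(0)=0$, $|J_i(0)|\le1$, and $J_i$ is $h$-Lipschitz. Its linearized predictions are $f_i^{\rm lin}(\theta)=\mathrm{softmax}(J_i(0)\theta)$.

A *kernel model* $z_i=\theta\phi_i$, with features $\phi_i=\phi(x_i)$ and $|\phi_i|\le1$, is $0$-linear. For a second example, let $|x_i|\le1$ and $|\psi'|,|\psi''|\le1$. The two-layer network of even width $n$,
$$
z_{i,k}(\theta)=n^{-1/2}\sum_{j=1}^n(-1)^j\psi\big((w_{kj}+\theta_{kj})\cdot x_i\big),\qquad w_{k,2j}=w_{k,2j-1},
$$
is $n^{-1/2}$-linear.

Our bounds use the sum of an approximation error, a sampling error and a finite-width error:
$$
\varepsilon=\min_\theta\Big\{\mathrm{KL}\big(p^*\|f^{\rm lin}(\theta)\big)+\frac{|\theta|^2}{2\tau}\Big\}+\frac\tau N+h\tau\log K. \tag{3}
$$

### 3.2 A Hypothetical Case: Linear Outputs

Suppose for a moment that $f_i=\theta\phi_i$ with $|\phi_i|\le1$, and that $L=\frac12\|f-y\|^2$. The flow can then be solved. Let $\Gamma=(\phi_i\cdot\phi_j/N)_{ij}$.

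**Proposition 3.3 (Limit in the hypothetical case).** Under the linear schedule, $f_t\to f_\infty=\Phi(\tau\Gamma)y$, where $\Phi(0)=0$ and
$$
\Phi(u)=u\int_0^\infty e^{-u(t+t^2/2)}\,dt .
$$
If $p_i^*=\theta^*\phi_i$, then $\mathbb E\|f_\infty-p^*\|^2\le|\theta^*|^2/\tau+\pi\tau/(2N)$.

The reason is that the restoring force equals $\int_0^t(f_t-f_s)\,ds$. Each past prediction keeps pulling with undiminished strength, and the accumulated pull eventually balances the labels.

For large $u$ we have $1-\Phi(u)\sim1/u$, as in ridge regression. For small $u$ we have $\Phi(u)\sim\sqrt{\pi u/2}$, which admits much more noise than ridge does. A square root is the smallest power for which $\operatorname{tr}\Gamma$ controls $\operatorname{tr}\Phi(\tau\Gamma)^2$. This suggests that the linear ramp is a borderline case, as Section 4 confirms.

### 3.3 Realistic Case

We return to softmax outputs and cross-entropy, where no spectral formula is available. The first two lemmas hold for every architecture.

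**Lemma 3.4 (Freezing of predictions).** The energy $E_t$ is nonincreasing on $[t_*,\infty)$. If $t\ge s\ge t_*$ and $\lambda(s)>0$, then
$$
\|f_t-f_s\|\le\sqrt{2E_s}\left(\frac2{\sqrt{\lambda(s)}}+\sqrt{\frac{S(s)}{2-a}}\right),\qquad S(s)=\int_s^\infty\frac{du}{m(u)\lambda(u)} .
$$

For the linear schedule this gives $\|f_t-f_s\|\le3\sqrt{2L(0)/s}$, whatever the capacity of the network. Moving the target dissipates energy, and the supply of energy is finite.

Next we separate the label noise from the signal. Given reference distributions $f_i^\circ$, define
$$
G_t=\mathrm{KL}(f^\circ\|f_t)+R_t,\qquad g(\theta)=\frac1N\sum_iJ_i(\theta)^\top(f_i^\circ-y_i).
$$

**Lemma 3.5 (Slow entry of label noise).**
$$
\dot G_t\le\frac\tau4|g(\theta_t)|^2+\Big(\frac{\dot\lambda}2-\frac\lambda m\Big)\rho_t^2 .
$$

It remains to show that the teacher approaches the reference before it freezes.

**Lemma 3.6 (Learning before freezing).** Let the network be $h$-linear and let $f^\circ=f^{\rm lin}(\theta^\circ)$. If $h>0$, assume $|\theta^\circ|^2\le2\tau\log K$. Put
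$$
D=|\theta^\circ|^2/\tau+\tau|g(0)|^2+h\tau\log K .
$$
If $t_1\le1$ and $\lambda(t_1)\le\frac14$, then $\int_0^{t_1}G_t\,dt\le24D$, and $|\theta_t-\theta^\circ|^2\le48\tau D$ on $[0,t_1]$.

The difficulty is the nonconvexity of the penalty. We show that it costs at most $2\lambda\,\mathrm{KL}(f_t\|f^\circ)$. This reversed divergence is exactly the slack in the usual convexity inequality for cross-entropy, so no bound on the logits is needed.

**Theorem 3.7 (Criterion for memorization).** Fix a schedule and let
$$
I=\int_1^\infty\frac{dt}{m(t)\,(1+\lambda(t))}.
$$

(a) Suppose $I=\infty$. If the smallest eigenvalue of the tangent kernel $(J_i(\theta_t)J_j(\theta_t)^\top)_{ij}$ stays bounded away from zero, then $f_t\to y$, whatever the value of $\tau$.

(b) Suppose $I<\infty$. Then $f_t$ converges for every network. Choose the unit of time so that $\lambda(1)=1$. There is a function $\omega$, depending only on the schedule and $K$, with $\omega(u)\to0$ as $u\to0$, such that every $h$-linear network satisfies
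$$
\mathbb E\sup_{t\ge1}\|f_t-p^*\|^2\le\omega(\varepsilon).
$$

Both parts can apply to the same model, with no structural assumption on $p^*$.

**Corollary 3.8 (Universal consistency).** Draw the inputs independently from an atomless distribution on $\mathbb R^d$, let $p_i^*=p^*(x_i)$, and use the kernel model of a fixed Gaussian kernel. Let $\mathbb E$ also average over the inputs.

- If $I=\infty$, then $\mathbb E\|f_\infty-p^*\|^2=\mathbb E[1-|p^*(x)|^2]$ for all $N$ and $\tau$.
- If $I<\infty$, then $\mathbb E\|f_\infty-p^*\|^2\to0$ whenever $\tau\to\infty$ and $\tau/N\to0$.

Evaluating $I$ gives the following outcomes.

| Weight $\lambda(t)$ | Exponential average | Uniform average |
|---|---|---|
| bounded | memorizes (Laine and Aila) | memorizes |
| $\log(1+t)$ | memorizes | memorizes |
| $t^a$, $0<a<1$ | memorizes | learns $p^*$ |
| $t$ | memorizes | learns $p^*$ (SoTeacher) |
| $t^a$, $1<a<2$ | learns $p^*$ | learns $p^*$ |

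## 4 The Linear Ramp

We now use the uniform average and compare the ramps that meet the criterion.

**Approximation error.** Let $\Psi(u)=u\log^2(e+u^{-1}\log K)$, with $\Psi(0)=0$.

**Theorem 4.1 (Error under the linear schedule).** There is an absolute constant $C$ such that every $h$-linear network satisfies
$$
\mathbb E\sup_{t\ge1}\|f_t-p^*\|^2\le C\,\Psi(\varepsilon).
$$
For a kernel model, let $\hat\theta$ minimize $L(\theta)+|\theta|^2/(2\tau)$. Then, for every realization of the labels,
$$
\sup_{t\ge1}\|f_t-f(\hat\theta)\|^2\le C\,\Psi(|\hat\theta|^2/\tau).
$$

The second bound says that the slope of the ramp acts like a ridge parameter. To illustrate the first, take the two-layer network with $n\ge N^2$ and $\tau=\sqrt N$. If $p^*=f^{\rm lin}(\theta^*)$ with $|\theta^*|$ and $K$ bounded, the squared error is $O(N^{-1/2}\log^2N)$ for all time. No lower bound on the tangent kernel is needed. The parameters may eventually leave the linearized regime, but by then Lemma 3.4 holds the predictions in place.

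**Slower and faster ramps.** Let $K=2$. An *instance* is a kernel model together with $p_i^*=\mathrm{softmax}(\theta^*\phi_i)$, where $|\theta^*|\le1$. For $\lambda(t)=t^a$, define
$$
\mathcal R_N(a)=\inf_{\tau>0}\ \sup_{\text{instances}}\ \mathbb E\|f_\infty-p^*\|^2 .
$$

**Theorem 4.2 (The linear ramp is critical).** As $N\to\infty$, with constants depending only on $a$,
$$
\begin{aligned}
&\mathcal R_N(a)\asymp N^{-2a/(1+3a)} &&(0<a<1),\\
&N^{-1/2}\lesssim\mathcal R_N(1)\lesssim N^{-1/2}\log N,\\
&\mathcal R_N(a)\asymp N^{-1/2} &&(1<a<2).
\end{aligned}
$$
No estimator has worst-case error $o(N^{-1/2})$. For $a<1$, a single instance for each $N$ gives the lower bound simultaneously for all $\tau$, with probability tending to one.

For example, the ramp $\sqrt t$ has rate $N^{-2/5}$, even if $\tau$ is tuned with knowledge of $p^*$.

**Data augmentation.** Let $\gamma$ be a random transformation, and use the logits $\theta\phi(\gamma x_i)$ with $|\phi|\le1$. Now $L$, $\mathrm{KL}$ and $\|\cdot\|$ also average over $\gamma$. As in SoTeacher, each input has a single target, $\bar f_t=\frac1t\int_0^t\mathbb E_\gamma f_s\,ds$.

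**Theorem 4.3 (Error with augmentation).** Suppose $\mathrm{softmax}(\theta^*\phi(\gamma x_i))=p_i^*$ for all $i$ and $\gamma$. Under the linear schedule, for an absolute constant $C$ and all $T\ge1$,
$$
\mathbb E\sup_{1\le t\le T}\|f_t-p^*\|^2\le C\Big(\frac{|\theta^*|^2}\tau+\frac\tau N\Big)\log^3(eT).
$$

With $\tau=\sqrt N$ and bounded $|\theta^*|$, the error vanishes for every horizon with $\log T=o(N^{1/6})$. Since $p^*$ does not depend on $\gamma$, the trained predictions are also robust to the transformations in mean square.

## 5 Related Work

**Learning the label distribution.** The bound stated by C. Dong et al. (2022) concerns a mixed-feature distribution, and contains Lipschitz and robustness terms that do not decrease with $N$. Ji et al. (2021) prove that early-stopped shallow networks estimate class probabilities consistently. J. Wu et al. (2025) give rates for early-stopped logistic regression, and show that training to convergence leaves a constant calibration error. These two guarantees concern fresh inputs and require stopping. Ours concern the training inputs and persist in the limit. Lemma 3.6 extends their comparator argument to a nonconvex, history-dependent loss.

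**Training on one's own predictions.** The closest result is that of B. Dong et al. (2019). Their self-distillation scheme gradually removes the weight on the labels and needs no early stopping. It recovers hard labels of clustered binary data under squared loss, with a width that depends on the smallest kernel eigenvalue. We recover general soft label distributions, with a necessary and sufficient condition on the schedule and matching lower bounds on the exponent.

Liu et al. (2020) use temporal ensembling against label noise, but their theorem describes unregularized training. Huang et al. (2021) prove that a linear regression model converges to its moving targets. Ghosh and Thiery (2021) derive continuous-time limits of consistency training. Repeated self-distillation is known to produce spectral filters in least squares (Mobahi et al., 2020; Borup and Andersen, 2021; M. Wu et al., 2026). Once the filter is identified, the risk calculation in Proposition 3.3 is standard (Bauer et al., 2007).

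**Attraction to the past.** The force $\int_0^t(f_t-f_s)\,ds$ is that of the linear self-attracting diffusion, which Cranston and Le Jan (1995) solved and showed to converge. Chambeu and Kurtzmann (2011) study attraction to the running mean with a time-dependent weight. The idea that growing self-attraction freezes a trajectory belongs to this literature, which does not address estimation. Accumulated proximal terms also appear in parameter space in online learning (McMahan, 2011).

## 6 Conclusion and Future Work

Whether temporal ensembling prevents memorization is decided jointly by its weight and its memory. SoTeacher's combination meets the criterion, and its ramp is the slowest power ramp with the minimax exponent. Natural next steps are to remove the logarithm at $a=1$, to treat augmentation at infinite time, and to extend Lemma 3.6 to networks that learn features.

## Appendix A: Proof

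### A.1 Proposition 3.3

The flow reads $\dot f=-\tau\Gamma[f-y+\int_0^t(f_t-f_s)\,ds]$. Differentiating gives $\ddot f=-\tau(1+t)\Gamma\dot f$, with $f_0=0$ and $\dot f_0=\tau\Gamma y$. Two integrations give the limit.

Dropping the term $t$ in the exponent gives $\Phi(u)\le\sqrt{\pi u/2}$. Since $u\int_0^\infty(1+t)e^{-u(t+t^2/2)}dt=1$ for $u>0$,
$$
0\le1-\Phi(u)=u\int_0^\infty te^{-u(t+t^2/2)}dt\le\min\{1,1/u\}.
$$
The squared bias is at most $|\theta^*|^2\sup_{\kappa\ge0}\kappa(1-\Phi(\tau\kappa))^2\le|\theta^*|^2/\tau$. The labels are independent, $\mathbb E|y_i-p_i^*|^2\le1$ and $\operatorname{tr}\Gamma\le1$. The variance is therefore at most $N^{-1}\operatorname{tr}\Phi(\tau\Gamma)^2\le\pi\tau/(2N)$. ∎

### A.2 Lemmas 3.4 and 3.5

**Rescaling.** Replace $\theta$ by $\theta/\sqrt\tau$. The learning rate becomes $1$. An $h$-linear network now has $|J_i(0)|\le\sqrt\tau$ and $\eta$-Lipschitz Jacobians, where $\eta=h\tau$. Also $D=|\theta^\circ|^2+|g(0)|^2+\eta\log K$. We use these units from here on, except in A.7.

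Write $J^*v=\frac1N\sum_iJ_i^\top v_i$ and $H_i=\mathrm{diag}(f_i)-f_if_i^\top$. The absolute row sums of $H_i$ are $2f_{ik}(1-f_{ik})$, so $|H_i|\le\frac12$. The flow is
$$
\dot\theta=-J^*\big[f-y+\lambda H(f-\bar f)\big]. \tag{4}
$$
Averaging is nonexpansive in the supremum norm, so Picard iteration gives a unique local solution.

**Energy.** From $\dot{\bar f}=(f-\bar f)/m$ we obtain
$$
\dot E=-|\dot\theta|^2+\big(\dot\lambda/2-\lambda/m\big)\rho^2. \tag{5}
$$
Using $\rho^2\le2$ and then Cauchy–Schwarz,
$$
E_t+\int_0^t|\dot\theta|^2\le L(0)+\lambda(t),\qquad|\theta_t|^2\le t\big(L(0)+\lambda(t)\big). \tag{6}
$$
In particular the solution is global. When $m=t$ and $\lambda=t^a$ with $a<2$, the last term of (5) is never positive. In that case $E$ is nonincreasing from time zero, and (6) holds without $\lambda(t)$.

For $t\ge t_*$, condition 3 of Definition 3.1 gives
$$
-\dot E\ge|\dot\theta|^2+(2-a)R/m. \tag{7}
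$$
Hence $\int_s^\infty\lambda\rho^2/m\le2E_s/(2-a)$. By Cauchy–Schwarz,
$$
\|\bar f_t-\bar f_s\|\le\int_s^\infty\frac\rho m\le\sqrt{\frac{2E_sS(s)}{2-a}}.
$$
Both $\rho_s$ and $\rho_t$ are at most $\sqrt{2E_s/\lambda(s)}$. The triangle inequality proves Lemma 3.4.

Finally, $\nabla L=\nabla\mathrm{KL}(f^\circ\|f(\theta))+g$. The gradient of $G$ in $\theta$ is therefore $-\dot\theta-g$, and
$$
\dot G=-|\dot\theta|^2-g\cdot\dot\theta+\big(\dot\lambda/2-\lambda/m\big)\rho^2.
$$
The first two terms sum to at most $|g|^2/4$, which proves Lemma 3.5. ∎

### A.3 Lemma 3.6

Let $t\le t_1$. Put $\Delta=\theta_t-\theta^\circ$, $v=f-f^\circ$, $\bar v=\bar f-f^\circ$ and $\ell_i=z_i(\theta_t)-J_i(0)\theta^\circ$. By (4),
$$
\frac d{dt}\frac{|\Delta|^2}2=-\big\langle J\Delta,\;v+\lambda H(f-\bar f)\big\rangle-g(\theta_t)\cdot\Delta. \tag{8}
$$

**The nonconvex term.** Up to a multiple of the all-ones vector, $\ell_i=\log(f_i/f_i^\circ)$. Thus
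$$
\langle\ell,v\rangle=\mathrm{KL}(f^\circ\|f)+\mathrm{KL}(f\|f^\circ).
$$
Let $k_i=\mathrm{KL}(f_i\|f_i^\circ)$, and define $d_i=f_i\log(f_i/f_i^\circ)-f_i+f_i^\circ$ entrywise. Then
$$
H_i\ell_i=v_i+(d_i-k_if_i).
$$
Both $d_i$ and $k_if_i$ are nonnegative vectors with sum $k_i$, so $|d_i-k_if_i|\le\sqrt2k_i$. Since $|f_i-\bar f_i|\le\sqrt2$,
$$
\langle H\ell,f-\bar f\rangle\ge\langle v,v-\bar v\rangle-2\,\mathrm{KL}(f\|f^\circ)\ge\tfrac12\rho^2-\tfrac12\|\bar v\|^2-2\,\mathrm{KL}(f\|f^\circ).
$$
With $\lambda\le\frac14$ and (2), this yields
$$
\big\langle\ell,\;v+\lambda H(f-\bar f)\big\rangle\ge G+\tfrac12\|v\|^2-\tfrac18\|\bar v\|^2. \tag{9}
$$

**The history term.** Because $\dot m\le1$,
$$
\frac d{dt}\big(m\|\bar v\|^2\big)\le2\langle\bar v,v\rangle-\|\bar v\|^2\le2\|v\|^2-\tfrac12\|\bar v\|^2.
$$
Integration gives Hardy's inequality $\int_0^t\|\bar v\|^2\le4\int_0^t\|v\|^2$. The last two terms of (9) therefore have a nonnegative integral over $[0,t]$.

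**The linearization error.** This error vanishes if $\eta=0$. Otherwise (6) gives $|\theta_t|^2\le\log K+\frac14\le2\log K$, and
$$
|J_i(\theta_t)\Delta-\ell_i|\le|J_i(\theta_t)\theta_t-z_i(\theta_t)|+|(J_i(\theta_t)-J_i(0))\theta^\circ|\le\eta\Big(\frac{|\theta_t|^2}2+|\theta_t||\theta^\circ|\Big)\le3\eta\log K.
$$
We also have $\|v+\lambda H(f-\bar f)\|\le2$ and
$$
|g(\theta)-g(0)|\le\sqrt2\,\eta|\theta|. \tag{10}
$$
As $|\theta_t||\Delta|\le4\log K$, replacing $J\Delta$ by $\ell$ and $g(\theta_t)$ by $g(0)$ changes (8) by at most $12\eta\log K$.

**Conclusion.** Let $X=\max_{[0,t_1]}|\Delta|$. Integrating (8) up to $t\le t_1\le1$ gives
$$
\tfrac12|\Delta_t|^2+\int_0^tG\le\tfrac12|\theta^\circ|^2+12\eta\log K+|g(0)|X\le12D+\tfrac14X^2.
$$
Hence $X^2\le48D$, and then $\int_0^{t_1}G\le24D$. ∎

### A.4 Theorem 3.7 and Corollary 3.8

**Part (a).** By hypothesis there is $\mu>0$ with $|J^*u|^2\ge\mu\|u\|^2$ along the flow. By (4) and $|H_i|\le\frac12$,
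$$
\|f-y\|^2\le\frac2\mu|\dot\theta|^2+\frac{\lambda^2\rho^2}2=\frac2\mu|\dot\theta|^2+\lambda R.
$$
Put $U=\|f-y\|^2+R$. For $t\ge t_*$, (7) and $m\ge m(t_*)$ give
$$
\frac U{m(1+\lambda)}\le\Big(\frac2{\mu\,m(t_*)}+\frac1{2-a}\Big)(-\dot E).
$$
The right side is integrable and $I=\infty$, so $U\to0$ along some sequence of times tending to infinity. Along this sequence $f\to y$ and $R\to0$, so $E\to0$. Monotonicity gives $E_t\to0$, and therefore $f_t\to y$. This argument does not use $\lambda(0)=0$.

**The reference.** Let $\theta^\circ$ attain the minimum in (3). It does not depend on the labels. Comparison with $\theta=0$ gives $|\theta^\circ|^2\le2\log K$. The optimality condition gives
$$
g(0)=-\theta^\circ+J(0)^*(p^*-y).
$$
The last term has mean zero and second moment at most $\tau/N$. Together with (2), this shows
$$
\mathbb ED\le4\varepsilon,\qquad\|f^\circ-p^*\|^2\le\varepsilon. \tag{11}
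$$

**Part (b).** Since $m(t)\le t$, finiteness of $I$ forces $\lambda(s)\to\infty$ and $S(s)\to0$. Lemma 3.4 then shows that $f_t$ converges.

Choose $t_0<t_1<1$ with $\lambda(t_0)=\frac18$ and $\lambda(t_1)=\frac14$. Lemma 3.6 supplies $s\in[t_0,t_1]$ with $G_s\le24D/(t_1-t_0)$. For $t\ge s$, Lemma 3.5 gives $\dot G\le|g|^2/4+(\dot\lambda/\lambda)G$. By (6) and (10),
$$
\frac d{dt}\frac G\lambda\le2|g(\theta_t)|^2\le4D+8\eta^2t\big(\log K+\lambda(t)\big).
$$
Fix $A\ge\max\{1,t_*\}$. On $[1,A]$ we obtain $\|f_t-f^\circ\|^2\le G_t\le C_A(D+\eta^2)$. Beyond $A$, apply Lemma 3.4 with $E_A\le\log K+\lambda(t_*)$. By (11),
$$
\mathbb E\sup_{t\ge1}\|f_t-p^*\|^2\le C_A'(\varepsilon+\varepsilon^2)+C\big(1/\lambda(A)+S(A)\big).
$$
The constants depend only on the schedule, on $K$, and on $A$ where indicated. Define $\omega(\varepsilon)$ as the infimum of the right side over $A$. It tends to zero with $\varepsilon$. ∎

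**Corollary 3.8.** The inputs are almost surely distinct, so their Gaussian Gram matrix is positive definite. If $I=\infty$, part (a) gives $f_\infty=y$, and the stated error follows.

Suppose $I<\infty$. For each fixed $\theta$, the assumptions on $\tau$ give
$$
\limsup_{N\to\infty}\mathbb E\varepsilon\le\mathbb E\,\mathrm{KL}\big(p^*(x)\,\|\,\mathrm{softmax}(\theta\phi(x))\big).
$$
The function $q=(1-\delta)p^*+\delta/K$ has a bounded logarithm, and $\mathrm{KL}(p^*\|q)\le-\log(1-\delta)$. The Gaussian reproducing kernel Hilbert space is dense in $L^2$ of every probability measure on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). Cross-entropy is Lipschitz in the logits, so approximating $\log q$ makes the right side arbitrarily small. Thus $\varepsilon\to0$ in probability. Apply part (b) conditionally on the inputs, and use that the error is at most $2$. ∎

### A.5 Theorem 4.1

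For the uniform average, the triangle inequality and (2) give, for $t\ge1$,
$$
\|f_t-f^\circ\|\le\sqrt{G_1}+\rho_1+\rho_t+\int_1^t\rho_u\,\frac{du}u. \tag{12}
$$
Take any reference allowed in Lemma 3.6. There is $s\le\frac14$ with $G_s\le96D$. Under the linear schedule, $E_t\le\log K$ and $|\theta_t|^2\le t\log K$. Lemma 3.5 and (10) give $\dot G\le D/2+\eta^2t\log K$. Hence, for $t\ge1$,
$$
G_t\le97tD+\eta^2t^2\log K,\qquad\rho_t^2\le\frac2t\min\{G_t,\log K\}.
$$
Let $V\ge e$. In (12), use the first entry of the minimum up to time $V$ and the second afterwards. This yields
$$
\sup_{t\ge1}\|f_t-f^\circ\|^2\le C\Big[(D+\eta^2V\log K)\log^2V+\frac{\log K}V\Big]. \tag{13}
$$

The first claim is trivial if $\varepsilon>1$. Otherwise use the reference of A.4 and $V=e+\varepsilon^{-1}\log K$. Since $\eta\log K\le\varepsilon$, we have $\eta V\le5$ and $\eta^2V\log K\le5\varepsilon$. Take expectations and apply (11).

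For the second claim take $\theta^\circ=\hat\theta$, which is allowed because (13) holds for each realization of the labels. Then $\eta=0$, $g(0)=-\hat\theta$ and $D=2|\hat\theta|^2$. Choose $V=e+|\hat\theta|^{-2}\log K$, or let $V\to\infty$ if $\hat\theta=0$. ∎

### A.6 Theorem 4.2: Upper Bounds

Constants may now depend on $a$. Take $\theta^\circ=\theta^*$, so that $f^\circ=p^*$ and $g$ is constant. Write $D=P+Q$, where $P=|\theta^*|^2\le1/\tau$ in the rescaled units, $Q=|g|^2$, and $\mathbb EQ\le\tau/N$. Let $M=\sup_{t\ge1}\|f_t-p^*\|$.

Lemma 3.6 with $t_1=4^{-1/a}$ gives $s\le1$ with $G_s\le CD$ and $|\theta_s-\theta^*|^2\le48D$. By Lemma 3.5, for $t\ge1$,
$$
\tfrac12t^a\rho_t^2=R_t\le G_t\le CD+tQ/4. \tag{14}
$$

**Case $1<a<2$.** Here $\rho_t\le C\sqrt D\,t^{(1-a)/2}$, so (12) gives $M^2\le CD$. Take $\tau=\sqrt N$.

**Case $a=1$.** Use $\rho_t\le C(\sqrt{P/t}+\sqrt Q)$ for $t\le N$, and $\rho_t^2\le2\log2/t$ afterwards. Then $M^2\le C(P+Q\log^2N+1/N)$. Take $\tau=\sqrt N/\log N$.

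**Case $0<a<1$.** We need a second bound on $R_t$. The function $L(\theta)-\mathrm{KL}(p^*\|f(\theta))$ is affine with gradient $g$. Therefore, for $t\ge1$,
$$
E_t\le E_s=L(\theta^*)+G_s+g\cdot(\theta_s-\theta^*)\le L(\theta^*)+CD.
$$
Every entry of $p^*$ is at least $1/(1+e^{\sqrt2})>\frac16$. Convexity of $-\log$ then gives $L(\theta_t)\ge L(\theta^*)-6M$, so $R_t\le CD+6M$. Combined with (14),
$$
\rho_t\le Ct^{-a/2}\Big(\sqrt D+\sqrt{\min\{tQ,M\}}\Big).
$$
If $Q,M>0$, the function $t^{-a/2}\sqrt{\min\{tQ,M\}}$ peaks at $t=M/Q$ with value $(Q^aM^{1-a})^{1/2}$. Its integral against $dt/t$ over $(0,\infty)$ is $\frac2{1-a}+\frac2a$ times this value. Hence (12) gives $M^2\le C(D+Q^aM^{1-a})$, which also holds if $Q$ or $M$ vanishes. It follows that
$$
M^2\le C\big(D+Q^{2a/(1+a)}\big).
$$
By Jensen's inequality, $\mathbb EM^2\le C\big(1/\tau+\tau/N+(\tau/N)^{2a/(1+a)}\big)$. Take $\tau=N^{2a/(1+3a)}$. ∎

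### A.7 Theorem 4.2: Lower Bounds

We return to the original units. Let $\sigma$ be the sigmoid and let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal. We use that $\beta/5\le\sigma(\beta)-\frac12\le\beta/4$ for $0\le\beta\le1$.

**All estimators.** This is the standard Assouad argument. Form $d=\lfloor\sqrt N\rfloor$ groups of $d$ inputs. Give group $j$ the feature $\mathbf e_j$, and give any remaining inputs the feature $0$. Let $\beta=d^{-1/2}$, and let the two rows of $\theta^*$ be $\pm\frac\beta2\sum_js_j\mathbf e_j$, with independent uniform signs $s_j$.

Flipping $s_j$ changes the law of the labels by a divergence $d\beta\tanh(\beta/2)\le\frac12$, and thus by at most $\frac12$ in total variation. It changes the class probability in group $j$ by at least $2\beta/5$. Any estimator therefore has mean squared error at least $\frac18(2\beta/5)^2$ at each of the $d^2\ge N/4$ grouped inputs. Its risk is at least $cN^{-1/2}$.

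**A scalar flow.** Suppose $n$ inputs share a feature of length $\beta$ that is orthogonal to all other features. Let a fraction $\frac12+b$ of them have the first label, where $b>0$. By (1), their common first-class probability $q_t$ satisfies $q_0=\frac12$ and
$$
\dot q=\kappa\,q(1-q)F,\qquad F=\tfrac12+b-q-q(1-q)u,\qquad u=2t^a(q-\bar q),
$$
where $\kappa=2\tau\beta^2n/N$.

**Lemma A.1.** For $0<a<1$, $q_t$ increases to a limit $\frac12+\delta$. Moreover:

1. if $b=\frac12$, then $\delta\ge c\min\{1,\kappa^{a/(1+a)}\}$;
2. if $b\le\frac14$ and $\kappa\le\kappa_a:=(3a/32)^{1/a}$, then $\delta\le b/2$.

*Proof.* Since $\dot u=2t^a\dot q-(1-a)u/t$,
$$
\dot F=-\dot q\,\big[1+(1-2q)u+2t^aq(1-q)\big]+(1-a)\,q(1-q)\,u/t.
$$
Up to the first zero of $F$, the function $q$ increases, so $u\ge0$. On that interval $\dot F\ge-\chi(t)F$ for a locally bounded function $\chi$. As $F(0)=b>0$, Grönwall's inequality excludes such a zero. Thus $q$ increases for all time, and
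$$
q\le\tfrac12+b,\qquad0<F\le b,\qquad q(1-q)u\le b.
$$

For claim 1 we may assume $\delta\le\frac14$. Then $q(1-q)\ge\frac3{16}$, and $F\ge\frac14-\frac12t^a\delta\ge\frac18$ for $t\le(4\delta)^{-1/a}$. Hence $\delta\ge\frac3{128}\kappa(4\delta)^{-1/a}$, which rearranges to the claim.

For claim 2, again $q(1-q)\ge\frac3{16}$, so $q-\bar q\le\frac83bt^{-a}$. The average $\bar q$ has the same limit as $q$. With $T=1/\kappa_a$,
$$
\delta=\bar q_T-\tfrac12+\int_T^\infty(q-\bar q)\frac{dt}t\le\frac{\kappa Tb}4+\frac{8b}{3a}T^{-a}\le\frac b2.\qquad∎
$$

**Sublinear ramps.** Put $\nu=2a/(1+3a)$ and $\beta=N^{-\nu/2}$. Give $\lfloor N/2\rfloor$ inputs the shared feature $\beta\mathbf e_0$. Give every other input its own feature $\mathbf e_i$. Let $\theta^*$ have rows $\pm\frac12\mathbf e_0$.

The true first-class probability is $\frac12$ on the isolated inputs. On the shared group it is $\frac12+b^*$, with $\beta/5\le b^*\le\beta/4$. By Chebyshev's inequality, with probability $1-O(N^{\nu-1})$, the group has $b^*/2\le b\le3b^*/2$. This event does not depend on $\tau$, and for large $N$ it implies $b\le\frac14$. On this event there are two cases.

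- If $\tau\le\kappa_aN^\nu$, the shared group has $\kappa\le\kappa_a$. By Lemma A.1, its limit misses the truth by at least $b^*/4\ge\beta/20$.
- If $\tau>\kappa_aN^\nu$, each isolated input has $\kappa\ge\kappa_aN^{\nu-1}$. By Lemma A.1 and the symmetry between the classes, its limit misses the truth by at least $cN^{-(1-\nu)a/(1+a)}=cN^{-\nu/2}$.

In both cases $\|f_\infty-p^*\|^2\ge cN^{-\nu}$. ∎

### A.8 Theorem 4.3

Use the rescaled units and take $\theta^\circ=\theta^*$. The vector $g$, now also averaged over $\gamma$, is constant and satisfies $\mathbb E|g|^2\le\tau/N$.

Let $\Pi$ be the orthogonal projection that averages over $\gamma$. Then $\Pi\bar f=\bar f$, $\Pi p^*=p^*$ and $\dot{\bar f}=\Pi(f-\bar f)/t$. Inequality (9) is the average of a pointwise inequality, so it still holds. Hardy's inequality still holds because $\langle\bar v,\Pi v\rangle=\langle\bar v,v\rangle$. Lemma 3.6 therefore gives $s\in[\frac18,\frac14]$ with $G_s\le192D$.

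The computation for Lemma 3.5 now gives
$$
\dot G\le\tfrac14|g|^2+\tfrac12\rho^2-\|\Pi(f-\bar f)\|^2\le\frac D4+\frac Gt.
$$
Thus $\frac d{dt}(G/t)\le D/(4t)$, and $\rho_t^2\le2G_t/t\le CD\log(et)$ for $t\ge1$. Since $\|\dot{\bar f}\|\le\rho/t$, inequality (12) remains valid. It yields $\sup_{1\le t\le T}\|f_t-p^*\|^2\le CD\log^3(eT)$. Taking expectations completes the proof. ∎

## Appendix B: Limitations

We analyze gradient flow and report no experiments. With an unbounded weight, an explicit discretization would in general need decreasing steps. The criterion is exact within the schedules of Definition 3.1, and memorization can be very slow when $I$ barely diverges.

Lemmas 3.4 and 3.5 hold for all smooth networks, but the error bounds require nearly linear ones. No stopping time is needed, although $\tau$ must still be chosen. At $a=1$ the upper and lower bounds differ by a factor $\log N$. With augmentation, the guarantee covers stretched-exponential horizons rather than the limit.
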